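\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathfrak{n}}
\numberwithin{equation}{section}

\title{Policy Iteration with Randomly Arriving Stopping Opportunities:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Dekker, Laeven, Schoenmakers and Vellekoop for policy iteration with randomly arriving stopping opportunities. The integer-time reward is assumed to be non-negative, to have an integrable supremum, and to vanish from an almost surely finite stopping time onward. For every consistent initial policy and every look-ahead window, the values increase to the Snell envelope. From the first improvement onward, the stopping times increase to the first optimal stopping time. Our argument writes each improved policy as the first time at which an auxiliary process meets the reward, and shows that these processes increase to the Snell envelope. It uses no truncation, no finite-horizon theorem and no prior theory of the Snell envelope, and it also yields an error bound.
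\end{abstract}

\noindent\textbf{Keywords:} Optimal stopping on random times; Infinite horizon; Policy iteration; Snell envelope.

\noindent\textbf{AMS 2020 Subject Classification:} \textit{Primary}: 60G40; \textit{Secondary}: 93E24; 91G60.

\section{Introduction}

The martingale theory of optimal stopping, which goes back to Snell (\cite{S52}), describes the optimal rule as the first time at which the value process meets the reward; see \cite{PS06} for a modern account. With finitely many exercise dates, the value process can be computed backward from the last date. When the opportunities to stop arrive at random, for instance at Poisson times (\cite{DW02}), their number may be unbounded even before a fixed maturity, and there is no last date from which to start.

Dekker, Laeven, Schoenmakers and Vellekoop (\cite{DLSV}) index the opportunities by their order of arrival and apply the policy iteration of Kolodko and Schoenmakers (\cite{KS06}) to the resulting infinite-horizon problem. Their convergence result, \cite[Theorem~10]{DLSV}, concerns a non-negative reward that vanishes after maturity and whose supremum over the opportunities has a moment of order $\alpha>1$. It says that the iterated values and stopping times converge monotonically to the optimal ones.

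This paper gives a shorter proof of that theorem, for which a first moment suffices. We work with one auxiliary process $S^{(m)}$, the larger of the current reward and the best value found by looking ahead with the $m$-th policy. The next policy stops when $S^{(m)}$ meets the reward. Writing $Y^{(m)}$ for the value of the $m$-th policy and $Y$ for the Snell envelope, we show that
\[
Y^{(m)}\le S^{(m)}\le Y^{(m+1)}\le Y .
\]
Only the middle inequality needs an argument: the amount by which it could fail is a non-negative submartingale whose mean tends to zero. A one-step error recursion then gives $S^{(m)}\uparrow Y$, and the assertions about stopping times can be read off path by path.

The proof in \cite{DLSV} has four parts. It takes the infinite-horizon theory of the Snell envelope from \cite{PS06}. It applies the improvement theorem of \cite{KS06} to truncated problems and removes the truncation, which requires convergence of the truncated improved stopping times. It orders the stopping times by two arguments by contradiction. Finally, it constructs a limiting policy and identifies its value as the smallest dominating supermartingale. We need none of these parts. Our tools are the elementary properties of conditional expectation and dominated convergence.

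Several of our ingredients have precedents. Policy iteration is due to Howard (\cite{H60}), and comparing it with value iteration is a standard device; see \cite[Ch.~6]{P94}. For a finite horizon, the improvement inequality was proved by backward induction in \cite[Theorem~3.1]{KS06} and developed further in \cite{BS06}. Closest to our improvement step is the work of Bender, G\"artner and Schweizer (\cite[Theorem~3.1 and Example~3.2]{BGS16}). They derive the finite-horizon inequality, in the form used here, from the fact that looking ahead produces a subsolution of the Bellman equation. We use the same fact, but replace the backward induction by a submartingale argument that needs no terminal date.

For Markov chains on an infinite horizon, shrinking stopping sets are the basis of the forward improvement iteration of Irle (\cite{I06}); see also \cite{MV21}. Christensen, Irle and Lemburg (\cite{CIL21}) allow a look-ahead window on countable state spaces, and prove convergence by repeatedly modifying stopping rules. Contact times of increasing value functions are used in \cite[Corollary~6.1]{WZ26} for a different iteration, concerning diffusions on a finite horizon.

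Our main contribution is thus the simplified proof. Under the same hypotheses on the reward, it also bounds the error after $m$ iterations by the expected largest reward from the $m$-th opportunity onward. One point in the statement requires care. The ordering of the stopping times in \cite[Theorem~10]{DLSV} is asserted for all $m\ge0$, and its proof uses the myopic initial policy. We prove exactly this for the myopic start. For an arbitrary consistent start we prove it for all $m\ge1$, and we show that it can fail at $m=0$.

The remainder is arranged as follows. Section~\ref{sec:prel} sets up the problem. Section~\ref{sec:PI} describes the iteration and states the results, and Section~\ref{sec:con} concludes. The Appendix contains the complete proofs of the improvement step and of the convergence theorem.

\section{Optimal Stopping on Random Times}\label{sec:prel}

Throughout, $\mathbb{N}=\{1,2,\ldots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. Relations between random variables hold almost surely. As all our index sets are countable, they may be taken to hold simultaneously outside one null set.

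\subsection{Problem definition}\label{sec:def}

Let $(\mathcal{F}_t)_{t\ge0}$ be a filtration satisfying the usual conditions. The opportunities are finite stopping times $0=\tau_0<\tau_1<\cdots$ with $\tau_i\to\infty$. The reward $Z$ is non-negative and adapted, is c\`adl\`ag on $[0,T]$, and vanishes on $(T,\infty)$, where $0<T<\infty$. One seeks to maximize $\E[Z_{\mathfrak t}]$ over the stopping times $\mathfrak t$ with values in $\{\tau_0,\tau_1,\ldots\}$. The standing assumption in \cite{DLSV} is
\begin{equation}\label{eq:moment}
\E\Big[\sup_{i\in\mathbb{N}_0}Z_{\tau_i}^{\alpha}\Big]\le B^{\alpha}\quad\text{for some }B>0\text{ and }\alpha>1 .
\end{equation}

\subsection{The integer-time problem}

Policy iteration is applied to the reward $U_i:=Z_{\tau_i}$ in the filtration $\mathbb{G}:=(\mathcal{G}_i)_{i\in\mathbb{N}_0}$, where $\mathcal{G}_i:=\mathcal{F}_{\tau_i}$. This integer-time problem has the same value as the original one (\cite[Proposition~1]{DLSV}), a fact that motivates our results but plays no role in their proofs. We use only the following properties of $U$.

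\begin{assumption}\label{ass}
The process $(U_i)_{i\in\mathbb{N}_0}$ is non-negative and $\mathbb{G}$-adapted, and $\E[\sup_i U_i]<\infty$. There is a $\mathbb{G}$-stopping time $N<\infty$ such that $U_j=0$ on $\{N\le j\}$ for every $j$.
\end{assumption}

In the setting of Section~\ref{sec:def}, condition \eqref{eq:moment} implies Assumption~\ref{ass}. Indeed, $N:=\min\{m:\tau_m>T\}$ is finite, and $\{N\le j\}=\{\tau_j>T\}\in\mathcal{G}_j$.

We abbreviate $\E_j[\,\cdot\,]:=\E[\,\cdot\mid\mathcal{G}_j]$ and set $R_j:=\sup_{k\ge j}U_k$. The $R_j$ decrease in $j$, are dominated by the integrable variable $R_0$, and vanish for $j\ge N$. Hence
\begin{equation}\label{eq:tail}
\E[R_n]\downarrow0\quad\text{and}\quad \E_i[R_n]\downarrow0\qquad\text{as }n\to\infty .
\end{equation}

\subsection{Snell envelope and Bellman operator}

Let $\mathcal{N}$ be the set of $\mathbb{N}_0$-valued $\mathbb{G}$-stopping times. The Snell envelope is
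\[
Y_i:=\esssup_{\n\in\mathcal{N},\ \n\ge i}\E_i[U_{\n}],\qquad\text{so that}\qquad U_i\le Y_i\le\E_i[R_i].
\]
For an integrable process $X$, define the process $\Phi X$ by
\[
(\Phi X)_j:=\max\big(U_j,\E_j[X_{j+1}]\big).
\]
We assume neither the Bellman equation $Y=\Phi Y$ nor the existence of an optimal stopping time. Both will come out of the proof.

\section{Optimal Stopping via Policy Improvement}\label{sec:PI}

Following \cite{KS06,DLSV}, a family $\sigma=(\sigma_i)_{i\in\mathbb{N}_0}$ in $\mathcal{N}$ is called \emph{consistent} if
\begin{equation}\label{eq:con}
\sigma_i\ge i,\qquad\text{and}\qquad\sigma_i=\sigma_{i+1}\ \text{ on }\{\sigma_i>i\},\qquad i\in\mathbb{N}_0 .
\end{equation}
The \emph{myopic} family $\sigma_i=i$ is an example. Fix a window $\kappa\in\mathbb{N}\cup\{\infty\}$. The value of $\sigma$, its look-ahead value and its improvement are
\[
Y_j^\sigma:=\E_j[U_{\sigma_j}],\qquad
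\widetilde Y_j^\sigma:=\sup_{j\le k\le j+\kappa}\E_j[U_{\sigma_k}],\qquad
\widehat\sigma_i:=\inf\{j\ge i:U_j\ge\widetilde Y_j^\sigma\},
\]
where $k$ runs over integers. Our auxiliary process is
\begin{equation}\label{eq:S}
S_j^\sigma:=\max\big(U_j,\widetilde Y_j^\sigma\big),\qquad\text{so that}\qquad
\widehat\sigma_i=\inf\{j\ge i:S_j^\sigma=U_j\}.
\end{equation}

The next result contains \cite[Proposition~8 and Corollary~9(i)]{DLSV}.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, let $\sigma$ be consistent. Then $S_j^\sigma=U_j=0$ on $\{N\le j\}$, the family $\widehat\sigma$ is consistent, and
\[
Y_j^\sigma\le\widetilde Y_j^\sigma\le S_j^\sigma\le Y_j^{\widehat\sigma}\le Y_j,\qquad j\in\mathbb{N}_0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:step}. We show that $(S^\sigma-Y^{\widehat\sigma})^+$ is a submartingale whose mean tends to zero.
\end{proof}

Starting from a consistent family $\sigma^{(0)}$, we may therefore define
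\[
\sigma^{(m+1)}:=\widehat{\sigma^{(m)}},\qquad Y^{(m)}:=Y^{\sigma^{(m)}},\qquad S^{(m)}:=S^{\sigma^{(m)}},\qquad m\in\mathbb{N}_0 .
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, let $\sigma^{(0)}$ be consistent, let $\kappa\in\mathbb{N}\cup\{\infty\}$, and set
\[
\sigma_i^*:=\inf\{j\ge i:U_j\ge\E_j[Y_{j+1}]\}.
\]
Then the following hold for every $i\in\mathbb{N}_0$.
\begin{itemize}
\item[(i)] We have $Y_i^{(m)}\uparrow Y_i$ as $m\to\infty$, and
\begin{equation}\label{eq:error}
0\le Y_i-Y_i^{(m)}\le\E_i[R_{i+m}],\qquad m\in\mathbb{N}_0 .
\end{equation}
\item[(ii)] For all $m\ge1$, and also for $m=0$ if $\sigma^{(0)}$ is myopic,
\begin{equation}\label{eq:order}
\sigma_i^{(m)}\le\sigma_i^{(m+1)}\le\sigma_i^*\le\max(i,N)<\infty .
\end{equation}
Moreover, $\sigma_i^{(m)}=\sigma_i^*$ for all $m$ beyond a finite random index that does not depend on $i$.
\item[(iii)] The stopping time $\sigma_i^*$ is optimal, that is, $Y_i=\E_i[U_{\sigma_i^*}]$.
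\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}. A one-step recursion for the error gives (i). The sets $\{j:S_j^{(m)}>U_j\}$ then increase to the finite set $\{j:Y_j>U_j\}$, which gives (ii) and (iii).
\end{proof}

\begin{remark}
For a general initial family, \eqref{eq:order} can fail at $m=0$. Take $\tau_i=i$, $T=1/2$ and $Z=1_{[0,T]}$, so that $U=(1,0,0,\ldots)$. The family $\sigma_i^{(0)}=\max(i,1)$ is consistent, but $\sigma_0^{(1)}=\sigma_0^*=0<\sigma_0^{(0)}$.
\end{remark}

\begin{remark}
For completeness, we recall why $\sigma_i^*$ is the \emph{first} optimal stopping time. Suppose that $\n\in\mathcal{N}$, $\n\ge i$, attains $Y_i$. Splitting according to the value of $\n$ and using (iii), we get $\E_i[Y_{\n}]=\E_i[U_{\sigma^*_{\n}}]\le Y_i=\E_i[U_{\n}]$. As $Y\ge U$, this forces $Y_{\n}=U_{\n}$. Hence $\n\ge\sigma_i^*$, by \eqref{eq:contact} below.
\end{remark}

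On the original time scale, \eqref{eq:error} becomes a rate of convergence.

\begin{corollary}
In the setting of Section~\ref{sec:def}, assume \eqref{eq:moment}. For every consistent initial family and every window,
\[
0\le\E\big[Y_0-Y_0^{(m)}\big]\le B\,\mathbb{P}(\tau_m\le T)^{1-1/\alpha}.
\]
If $\tau_1,\tau_2,\ldots$ are the jump times of a Poisson process with rate $\lambda$, the right-hand side is at most $B\big((\lambda T)^m/m!\big)^{1-1/\alpha}$.
\end{corollary}
\begin{proof}
Take expectations in \eqref{eq:error} and apply H\"older's inequality to $R_m\le R_0\,1_{\{\tau_m\le T\}}$, as is done for the truncation error in \cite[Lemma~12]{DLSV}. In the Poisson case, for $m\ge1$, the density of $\tau_m$ at $s>0$ is at most $\lambda^ms^{m-1}/(m-1)!$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have reproved the convergence of policy iteration with randomly arriving opportunities, for non-negative rewards that have an integrable supremum and vanish after a finite stopping time. The decay of the remaining reward in \eqref{eq:tail} takes over the role of a terminal date, both in the improvement step and in the convergence of the values. Once the improved policies are written as contact times, their ordering and convergence follow from those of the processes $S^{(m)}$. Our results concern the iteration with exact conditional expectations; we have not addressed the simulation error of its implementation.

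\appendix
\section{Proofs}

\subsection{The improvement step}\label{app:step}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $S:=S^\sigma$. We have $0\le U_j\le S_j\le\E_j[R_j]$, and $R_j$ vanishes on the event $\{N\le j\}\in\mathcal{G}_j$. So $S_j=U_j=0$ on that event. By \eqref{eq:S}, the $\widehat\sigma_i$ are therefore finite first-entrance times, and hence they form a consistent family. All the asserted inequalities except $S\le Y^{\widehat\sigma}$ now hold by definition.

By \eqref{eq:con}, every consistent family $\rho$ satisfies
\begin{equation}\label{eq:split}
Y_j^\rho=U_j\ \text{ on }\{\rho_j=j\},\qquad
Y_j^\rho=\E_j[U_{\rho_{j+1}}]=\E_j[Y_{j+1}^\rho]\ \text{ on }\{\rho_j>j\}.
\end{equation}
For $\rho=\sigma$, this says that the term $k=j$ in $\widetilde Y_j^\sigma$ either equals $U_j$ or repeats the term $k=j+1$. Every $k$ with $j<k\le j+\kappa$ also lies in the window at time $j+1$. By the tower property, we obtain
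\begin{equation}\label{eq:sub}
S_j=\sup_{j<k\le j+\kappa}\E_j\big[\E_{j+1}[U_{\sigma_k}]\big]\le\E_j[S_{j+1}]
\qquad\text{on }\{S_j>U_j\}=\{\widehat\sigma_j>j\}.
\end{equation}

Put $D_j:=(S_j-Y_j^{\widehat\sigma})^+$ and use \eqref{eq:split} with $\rho=\widehat\sigma$. On $\{\widehat\sigma_j=j\}$, we have $S_j=U_j=Y_j^{\widehat\sigma}$, so $D_j=0$. On $\{\widehat\sigma_j>j\}$, inequality \eqref{eq:sub} gives $S_j-Y_j^{\widehat\sigma}\le\E_j[S_{j+1}-Y_{j+1}^{\widehat\sigma}]$. In both cases, $D_j\le\E_j[D_{j+1}]$. Since $D_n\le S_n\le\E_n[R_n]$, it follows that
\[
0\le\E[D_j]\le\E[D_n]\le\E[R_n]\qquad\text{for all }n\ge j .
\]
Letting $n\to\infty$ and using \eqref{eq:tail} gives $D_j=0$.
\end{proof}

\subsection{Convergence of the iteration}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm}]
Proposition~\ref{prop} gives
\begin{equation}\label{eq:chain}
Y^{(m)}\le S^{(m)}\le Y^{(m+1)}\le Y,\qquad\text{and}\qquad \Phi Y^{(m)}\le S^{(m)},
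\end{equation}
where the last inequality holds because the window at time $j$ contains $k=j+1$.

Ad (i): Let $\n\in\mathcal{N}$ with $\n\ge j$. Then $\E_j[U_{\n}]$ equals $U_j$ on $\{\n=j\}$, and elsewhere it equals $\E_j[U_{\max(\n,j+1)}]\le\E_j[Y_{j+1}]$. Hence $Y\le\Phi Y$. Together with \eqref{eq:chain}, this yields
\[
0\le Y_j-Y_j^{(m+1)}\le(\Phi Y)_j-(\Phi Y^{(m)})_j\le\E_j\big[Y_{j+1}-Y_{j+1}^{(m)}\big],
\]
because $\max(u,a)-\max(u,b)\le a-b$ for $a\ge b$. Applying this $m$ times and using $Y^{(0)}\ge0$, we find
\[
0\le Y_i-Y_i^{(m)}\le\E_i[Y_{i+m}]\le\E_i[R_{i+m}].
\]
The right-hand side tends to zero by \eqref{eq:tail}. In view of \eqref{eq:chain}, both $Y^{(m)}\uparrow Y$ and $S^{(m)}\uparrow Y$.

Ad (ii): Letting $m\to\infty$ in $\Phi Y^{(m)}\le Y$ gives $\Phi Y\le Y$. Thus $Y=\Phi Y$, and so
\begin{equation}\label{eq:contact}
\sigma_i^*=\inf\{j\ge i:Y_j=U_j\}.
\end{equation}
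Now fix a path. Since $S^{(m)}\uparrow Y$, the sets $\Gamma_m:=\{j:S_j^{(m)}>U_j\}$ increase, and their union is $\Gamma:=\{j:Y_j>U_j\}$. By Proposition~\ref{prop}, they all lie in the finite set $\{j:j<N\}$, so $\Gamma_m=\Gamma$ for all large $m$. By \eqref{eq:S} and \eqref{eq:contact}, $\sigma_i^{(m+1)}$ and $\sigma_i^*$ are the first integers $j\ge i$ outside $\Gamma_m$ and outside $\Gamma$, respectively. This proves \eqref{eq:order} for $m\ge1$, as well as the eventual equality for all $i$ at once. If $\sigma^{(0)}$ is myopic, then also $\sigma_i^{(0)}=i\le\sigma_i^{(1)}$.

Ad (iii): By (i), (ii) and conditional dominated convergence with majorant $R_0$,
\[
Y_i=\lim_{m\to\infty}\E_i\big[U_{\sigma_i^{(m)}}\big]=\E_i\big[U_{\sigma_i^*}\big].
\]
\end{proof}

\end{document}
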